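# BlendSketch: Tight Bounds for Moment Queries over Persistent, Sliding Window, and Distributed Streams, and for Even-$p$ Subspace Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix sketch summarizes vectors $a_t\in\mathbb R^d$ so that the sums $\sum_t\langle a_t,x\rangle^2$ can be estimated later. Frequent Directions and its tracking variants use $\Theta(d/\varepsilon)$ words per scale for this task. That bound is optimal when all directions must be answered at once. The algorithms rely on matrix factorizations, which have no efficient counterpart for higher moments.

We determine the cost of sketching moments of every fixed order $p$, for every number of queries. Suppose that $2^\lambda$ queries must be answered, with $\lambda=d$ standing for all queries. Up to word size, the cost per scale is
$$S=\min\{\lambda/\varepsilon^2,\ \sqrt{d\lambda}/\varepsilon\}$$
for sliding window and persistent streams. For $m=O(\varepsilon^{-2})$ distributed sites, $d$ is replaced by $md$. Thus polynomially many covariance queries need only $\tilde O(\sqrt d/\varepsilon)$ words, and all queries to a tensor of any order need only $O(d/\varepsilon)$. Our framework, BlendSketch, attains these bounds without factorizations.

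We also settle the $\ell_p$ subspace sketch problem for even $p\ge4$, a question raised by Li, Wang, and Woodruff. Its complexity is $\min\{d^{p/2}/\varepsilon^2,\ d^{(p+1)/2}/\varepsilon,\ d^p\}$ for each query and $\min\{d^{p/2+1}/\varepsilon,\ d^p\}$ for all queries. A one-pass polynomial-time algorithm attains both bounds up to logarithmic factors.

## 1 Introduction

Many statistics of a vector stream are moments $\sum_t\langle a_t,x\rangle^p$ in a direction $x$ that is revealed only at query time. For $p=2$ they include the variance of a projection and the squared loss of a linear model. Orders three and four underlie independent component analysis and the method of moments. A sketch must answer such queries from limited memory, often for a recent window, for an earlier time, or for data spread over many sites.

The matrix case has been studied in depth. Frequent Directions [Lib13, GLPW16] answers all quadratic queries with error $\varepsilon\|A\|_F^2$ in $O(d/\varepsilon)$ words. It has been extended to sliding windows [YWL+24], persistent queries [SZP+21], and distributed streams [GPL14]. Recently, AeroSketch [YWL+26] brought the update time in these models to within logarithmic factors of $d/\varepsilon$. Its stated goal is a sketch that is optimal in space, communication, and time together.

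**Table 1.** Upper bounds are in words. Theorem 5.1 matches each bound in the last column with a lower bound in bits. Here $S_m=\min\{\lambda/\varepsilon^2,\sqrt{md\lambda}/\varepsilon\}$ and $S=S_1$. The largest item weight is $R$, and the total weight is $W$. The full stream and subspace sketch bounds are capped at $d^p$.

| Problem | Earlier bounds | This paper |
|---|---|---|
| Full stream | $d/\varepsilon$ for $p=2$ [Lib13]; $\tilde O(\min\{d/\varepsilon^2,d^{3/2}/\varepsilon\})$ for every $p$ [KL19] | $S$, every $p$ |
| Sliding window | $(d/\varepsilon)\log R$, $p=2$ [YWL+24] | $S\log R$, every $p$ |
| Persistent | $(d/\varepsilon)\log W$, $p=2$ [SZP+21] | $S\log W$, every $p$ |
| Distributed, $m=O(\varepsilon^{-2})$ | $(md/\varepsilon)\log W$, $p=2$ [GPL14, YWL+26] | $S_m\log W$, every $p$ |
| Even-$p$ subspace sketch, each query | $\tilde\Omega(d^{p/2})$ [LWW21]; $O(d^{p/2}/\varepsilon^2)$ by random projection | $d^{p/2}\min\{\varepsilon^{-2},\sqrt d/\varepsilon\}$ |
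| Even-$p$ subspace sketch, all queries | $\Omega(d^{p/2+1})$ [LWW21]; $\tilde O(d^{p/2+1}/\varepsilon^2)$, also in one pass [WWXZ26] | $d^{p/2+1}/\varepsilon$ |

This theory leaves two gaps. Its lower bounds need all directions to be correct simultaneously, whereas an application may ask only polynomially many queries. Its algorithms extract dominant directions, which is NP-hard for tensors of order three [HL13]. We therefore ask: *what is the true cost of tracking moments, as a function of their order and of the number of queries?*

Our starting point is the snapshot used by AeroSketch. For a Gram matrix $G$ and an approximate projector $P$, it saves $PG+GP-PGP$, which leaves the remainder $(I-P)G(I-P)$. This identity does not require $P$ to be accurate, and its remainder is a *product* of two errors. We use the same pattern with the two projections replaced by two kinds of sampling: sampling items and sampling tensor entries. Each kind alone has an $\varepsilon^{-2}$ rate. Combined, their errors multiply, and the result is optimal.

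Our contributions are as follows.

- **A framework for every order.** BlendSketch attains the additive-error bounds of Table 1, with worst-case update time nearly linear in $d$ plus the sketch size. The result is new even for matrices. For $\varepsilon=1/d$ and polynomially many queries, Frequent Directions and random projections both use at least $d^2$ words, while BlendSketch uses $\tilde O(d^{3/2})$.
- **Relative error.** For even $p\ge4$, estimating $\|Ax\|_p^p$ within a factor $1\pm\varepsilon$ costs $d^{p/2}$ times as much as the additive problem, until it is cheaper to store the whole tensor. For all queries and even $p$, this reduces the $\varepsilon^{-2}$ dependence in [WWXZ26] to $\varepsilon^{-1}$.
- **Matching lower bounds.** One family of hard instances shows that every row of Table 1 is optimal up to word size, even for algorithms with free shared randomness.

## 2 Preliminaries and Related Work

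### 2.1 Problem Definition: Moment Sketching

Item $t$ consists of nonzero vectors $a_t^1,\dots,a_t^p\in\mathbb R^d$ and has weight $w_t=\prod_k\|a_t^k\|_2$. A query is a tuple $x=(x^1,\dots,x^p)$ of unit vectors. For a time interval $I$, put
$$F_I(x)=\sum_{t\in I}\prod_{k=1}^p\langle a_t^k,x^k\rangle,\qquad W_I=\sum_{t\in I}w_t .$$
We write $T$ for the current time, $W_t=W_{(0,t]}$, and $W=W_T$. In the *symmetric* case, the $p$ vectors of each item coincide, and so do those of each query.

Fix an integer *query budget* $\lambda\in[1,d]$. A query set $\mathcal Q$ is *admissible* if $|\mathcal Q|\le2^\lambda$ or $\lambda=d$. Thus $\lambda=1$ is the usual for-each guarantee, and $\lambda=d$ is the for-all guarantee. The sketch does not know $\mathcal Q$. Both the stream and $\mathcal Q$ are independent of its random choices.

**Problem 1 (Moment Sketch).** For every supported interval $I$ and admissible $\mathcal Q$, return estimates such that, with probability at least $0.99$,
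$$|\hat F_I(x)-F_I(x)|\le\varepsilon W_I\qquad\text{for all }x\in\mathcal Q .$$
The supported intervals depend on the model.

- *Full stream:* $I=(0,T]$.
- *Sliding window:* $I=(T-N,T]$, where $T\ge N$ and $w_t\in[1,R]$.
- *Persistent:* $I=(0,t]$ for any $t\le T$, where $w_t\ge1$.
- *Distributed:* items with $w_t\ge1$ arrive at $m$ sites, and a coordinator answers for $I=(0,T]$ without further communication. The parties share a random string. Every message is also charged for its timestamp and site name.

*Remark.* For $p=2$ and $\lambda=d$, this is the covariance error guarantee, delivered by a query procedure rather than an explicit matrix. The nonsymmetric case covers approximate matrix multiplication. For higher orders, Karnin and Liberty [KL19] obtain coresets of $O(\sqrt d/\varepsilon)$ vectors by discrepancy methods. Linear tensor sketches [WTSA15] use about $\varepsilon^{-2}$ counters for a single query. The tensor version of Frequent Directions in [YWWW21] concerns tubal rank and a different error measure.

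**Problem 2 (Subspace Sketch).** Given $A\in\mathbb R^{T\times d}$, build a sketch that, for every admissible $\mathcal Q\subseteq\mathbb R^d$, returns $(1\pm\varepsilon)\|Ax\|_p^p$ for all $x\in\mathcal Q$ with probability at least $0.99$.

*Remark.* Li, Wang, and Woodruff [LWW21] show that $\tilde\Omega(d/\varepsilon^2)$ bits are necessary when $p$ is not even and $d=\Omega(\log(1/\varepsilon))$. They ask for the exact space when $p$ is even and $\varepsilon$ is small. For even $p>2$, their bounds match for constant $\varepsilon$. The case $p=2$ is studied in [ACK+16].

**Conventions.** The order $p\ge2$ and a parameter $\gamma\in(0,1/2]$ are fixed. Constants, including $C$, may depend on them. For upper bounds we assume $2^{-O(d)}\le\varepsilon\le1/2$. As is customary for Frequent Directions, a word holds one real number or $\Theta(\log(dmT/\varepsilon))$ bits. Space bounds omit $O(d)$ words for the current item and the frame defined next. The internal accuracy $\eta$ is a sufficiently small constant multiple of $\varepsilon$, unless specified otherwise.

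### 2.2 Flat Frames

Entry sampling works poorly for queries concentrated on a few coordinates. We avoid this by representing every query with nearly flat coefficients.

Kashin's theorem [Kas77, Sza78] provides an absolute constant $\kappa_0>0$ with the following property. For every $b$, a uniformly random $\Phi_0\in\mathbb R^{2b\times b}$ with orthonormal columns satisfies
$$\|\Phi_0y\|_1\ge\kappa_0\sqrt{2b}\,\|y\|_2\qquad\text{for all }y$$
with probability at least $0.999$. We condition on this event throughout. The next lemma combines the tensoring idea of Indyk and Szarek [IS10] with a greedy expansion in the manner of Lyubarskii and Vershynin [LV10].

**Lemma 2.1.** *There are a constant $\alpha<1$ and a matrix $\Phi\in\mathbb R^{D\times d}$ with orthonormal columns and $D=O(d)$, with the following properties. It is stored in $O(d)$ words, and multiplication by $\Phi$ or $\Phi^\top$ takes $O(d^{1+\gamma})$ time. For every unit $x$, one can deterministically compute, in $O(d^{1+\gamma}\log(1/\eta))$ time,*
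$$z(x)=\sum_{i\ge0}c_i\sigma_i,\qquad 0\le c_i\le\alpha^i,\quad\sigma_i\in\{\pm D^{-1/2}\}^D,$$
*such that $\|x-\Phi^\top z(x)\|_2\le\eta$.*

We lift items and queries to tensors indexed by $[D]^p$:
$$u_t^k=\frac{\Phi a_t^k}{\|a_t^k\|_2},\qquad X_t=u_t^1\otimes\dots\otimes u_t^p,\qquad Z(x)=z(x^1)\otimes\dots\otimes z(x^p).$$
These tensors are kept in factored form, so one entry takes $O(1)$ time to evaluate. We have $\|X_t\|_F=1$ and
$$\Big|F_I(x)-\Big\langle\sum_{t\in I}w_tX_t,Z(x)\Big\rangle\Big|\le\big((1+\eta)^p-1\big)W_I\le2^p\eta W_I.\tag{1}$$

Define the seminorm $\|Y\|_{\mathcal Q}=\sup_{x\in\mathcal Q}|\langle Y,Z(x)\rangle|$. Let $e_\omega$ be the standard basis tensor at $\omega\in[D]^p$.

**Lemma 2.2.** *Let $\mathcal Q$ be admissible. Then $\|Y\|_{\mathcal Q}\le C\|Y\|_F$ for every $Y$. Moreover, for independent random pairs $(y_i,\omega_i)\in\mathbb R\times[D]^p$,*
$$\mathbb E\Big\|\sum_i\big(y_ie_{\omega_i}-\mathbb E[y_ie_{\omega_i}]\big)\Big\|_{\mathcal Q}\le C\Big(\frac{\lambda}{D^p}\sum_i\mathbb Ey_i^2\Big)^{1/2}.$$

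### 2.3 Randomized Rounding

We use the unbiased quantizer of [AGL+17]. For $y\in\mathbb R^n$ and an integer $q\ge1$, the operation $\mathrm{Round}_q(y)$ rounds each coordinate independently and without bias to an adjacent multiple of $\|y\|_2/(q\sqrt n)$. It maps zero to zero.

**Lemma 2.3.** *The vector $\hat y=\mathrm{Round}_q(y)$ satisfies $\mathbb E\hat y=y$ and $\mathbb E\|\hat y-y\|_2^2\le\|y\|_2^2/q^2$. It can be encoded in $O(1)$ words and $O(qn)$ bits, in $O(n)$ time.*

The three lemmas are proved in Appendix A.

## 3 Our Framework: BlendSketch

We develop the framework for sliding windows here and turn to the other problems in Section 4.

### 3.1 Framework Description

#### 3.1.1 High-level idea

First consider a full stream, with lifted tensor $\mathcal T=\sum_tw_tX_t$. Keep $s$ independent reservoir samples $t_1,\dots,t_s$, drawn in proportion to weight as in [DKM06]. Their average $\hat{\mathcal T}=(W/s)\sum_lX_{t_l}$ satisfies $\mathbb E\|\mathcal T-\hat{\mathcal T}\|_F^2\le W^2/s$.

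Also maintain $n$ independent, uniformly chosen entries $\mathcal T[\omega_i]$, in the spirit of [AM07]. At query time, form
$$\hat{\mathcal T}+\frac{D^p}{n}\sum_{i=1}^n\big(\mathcal T[\omega_i]-\hat{\mathcal T}[\omega_i]\big)e_{\omega_i}.\tag{2}$$
This is the item sample, plus the entry sample, minus the entry sample of the item sample. Apply Lemma 2.2 conditionally on $\hat{\mathcal T}$, and then Jensen's inequality. The expected error of (2) in $\|\cdot\|_{\mathcal Q}$ is at most
$$CW\sqrt{\lambda/(sn)},$$
and the space is $O(sd+n)$.

If $\eta\le\sqrt{\lambda/d}$, take $s=\lceil\sqrt{\lambda/d}/\eta\rceil$ and $n=\lceil\sqrt{d\lambda}/\eta\rceil$. Otherwise take $\hat{\mathcal T}=0$ and $n=\lceil\lambda/\eta^2\rceil$, and use $\|\mathcal T\|_F\le W$. In both cases the expected error is $O(\eta W)$. By (1) and Markov's inequality, and since the tensor can also be stored exactly, we have proved the following.

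**Theorem 3.1.** *The full stream moment sketch problem can be solved in $O(\min\{S,d^p\})$ words.*

Formula (2) is a control variate estimator. Hutch++ [MMMW21] uses a related two-stage idea for trace estimation.

Tracking needs more work, because saving all counters at $1/\varepsilon$ checkpoints would lose a factor $1/\varepsilon$. We use dyadic blocks, as in [AM04], and give each block a number of counters proportional to its weight. We also subtract the item sample as the items arrive. The counters then hold only a residual, so $O(1)$ bits per counter suffice once a block is complete.

#### 3.1.2 Data Structures

An *instance* has a capacity $U$, a sampling parameter $s\ge0$, and a power of two $K$. It accepts items of total weight at most $U$. These occupy consecutive half-open intervals $J_t\subseteq[0,U)$ of length $w_t$.

Put $L=1+\log_2K$. For $0\le j<L$, partition $[0,U)$ into *level-$j$ blocks* of length $2^jU/K$. Level $j$ has $n_j=2^j\lambda$ independent uniform indices $\omega_{j,i}\in[D]^p$. It also has a counter vector $y_j\in\mathbb R^{n_j}$, initially zero. Finally, the instance keeps an append-only list of records.

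#### 3.1.3 Update Algorithm

> **Algorithm 1: Update$(t)$**
>
> 1. Compute $u_t^1,\dots,u_t^p$ and $J_t$. Set $\rho_t=sw_t/U$ and $\pi_t=\min\{1,\rho_t\}$.
> 2. With probability $\pi_t$, compute $\hat u_t^k=\mathrm{Round}_{\lceil\rho_t\rceil}(u_t^k)$ independently for each $k$, record $(t,w_t,\hat u_t^1,\dots,\hat u_t^p)$, and set $\hat X_t=\pi_t^{-1}\hat u_t^1\otimes\dots\otimes\hat u_t^p$. Otherwise set $\hat X_t=0$.
> 3. Let $\Delta_t=X_t-\hat X_t$. For each level $j$ and each level-$j$ block $B$ meeting $J_t$, from left to right:
>    - Add $|B\cap J_t|\,\Delta_t[\omega_{j,i}]$ to $y_{j,i}$ for every $i$.
>    - If $B$ is now filled, record $B$, the first and last timestamps of items meeting it, and $\hat y_B=\mathrm{Round}_1(y_j)$. Then reset $y_j$ to zero.

#### 3.1.4 Query Algorithm

> **Algorithm 2: Query$(I,x)$**
>
> 1. Among the recorded blocks whose two timestamps lie in $I$, select those that are maximal under inclusion. Let $\mathcal B_j$ be the selected blocks of level $j$.
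> 2. Compute $Z=Z(x)$ and return
> $$\sum_{t\in I}w_t\langle\hat X_t,Z\rangle+\sum_j\frac{D^p}{n_j}\sum_{B\in\mathcal B_j}\sum_i\hat y_{B,i}\,Z[\omega_{j,i}].$$

The parameters are chosen as follows, with $m=1$ outside the distributed model. If $\eta\le\sqrt{\lambda/(md)}$, set
$$K=\text{the least power of two that is at least }\frac{\sqrt{md/\lambda}}{\eta},\qquad s=\frac{L\sqrt{m\lambda/d}}{\eta}.\tag{3}$$
If $m=1$ and $\eta>\sqrt{\lambda/d}$, set $s=0$ and let $K$ be the least power of two that is at least $\eta^{-2}$.

Outside the distributed model, an instance *aborts* if it samples more than $6s$ items with $\rho_t<1$. It then records nothing further and answers every query with zero.

#### 3.1.5 General Unnormalized Model

The weight of the window is not known in advance. Following [YWL+24], we run one copy for each capacity $U_i=2^iN$, where $0\le i\le\lceil\log_2R\rceil$. Each copy retains a current and a previous instance.

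If $w_t>U_i$, copy $i$ skips the item, discards both instances, and starts an empty one. If $w_t\le U_i$ but the item does not fit, the current instance replaces the previous one, and the item starts a new instance. A query uses the smallest $i$ whose retained instances contain the whole window, and adds their answers.

### 3.2 Analysis

**Theorem 3.2.** *BlendSketch solves the sliding window moment sketch problem in $O(S\log(2R))$ words. Its worst-case update time is $O(S\log(R/\varepsilon)+d^{1+\gamma})$. Its query time is $O((S+d^{1+\gamma})\log(1/\varepsilon)+\log R)$.*

Taking medians over $O(\log(1/\delta))$ independent copies reduces the failure probability to $\delta$. The same holds for all our other upper bounds.

The theorem rests on a guarantee for a single instance.

**Proposition 3.3.** *Let $2^{-O(d)}\le\eta\le1/2$ and $S_\eta=\min\{\lambda/\eta^2,\sqrt{d\lambda}/\eta\}$. An instance uses $O(S_\eta)$ words. For every time interval $I$ and admissible $\mathcal Q$,*
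$$\mathbb E\sup_{x\in\mathcal Q}|\hat F_I(x)-F_I(x)|\le C\eta U,$$
*where $F_I$ counts the items of that instance. Apart from lifting, an update takes $O(S_\eta(1+Lw_t/U))$ time and a query takes $O(S_\eta L)$ time, where $L=O(\log(1/\eta))$.*

The reason is as follows. The residual of a level-$j$ block has expected squared norm $O(2^jU^2/(sK))$, and the block has $2^j\lambda$ counters. By Lemma 2.2, each level therefore contributes $O(U^2/(sK))$ to the squared error, and (3) makes the sum over levels $O(\eta^2U^2)$. The records take $O(LK\lambda)$ bits, which fit in $O(K\lambda)$ words. Appendix B gives the full proofs.

## 4 Applying BlendSketch to Other Problems

### 4.1 Persistent Moment Sketch

Whenever item $t$ does not fit in the current instance, start a new instance of capacity $2W_t$. The first item also starts an instance. Keep all instances, and answer a query by adding their answers.

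**Theorem 4.1.** *The persistent moment sketch problem can be solved in $O(S\log(2W))$ words, with worst-case update time $O(S\log(1/\varepsilon)+d^{1+\gamma})$.*

### 4.2 Distributed Moment Sketch

Each site runs an instance and forwards its records as they are created. The residuals at different sites are independent and centered, so their variances add. This produces a dependence on $\sqrt m$. Such a dependence is known for distributed counting [HYZ12] and for one-shot covariance sketching [HLZZ21].

**Theorem 4.2.** *The distributed moment sketch problem can be solved with expected communication $O((S_m+m)\log(2W))$ words.*

Theorems 4.1 and 4.2 are proved in Appendix C.

### 4.3 Subspace Sketch

A change of density due to Lewis [Lew78] turns additive error $\varepsilon d^{-p/2}$ into relative error $\varepsilon$. In a stream, however, the right coordinates keep changing, and the old counters are tied to the old coordinates. We therefore embed the rows online into a slightly larger space. Coordinates in this space are added but never changed.

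**Theorem 4.3.** *Let $p\ge4$ be even.*

1. *Problem 2 can be solved in $O(\min\{d^{p/2}S,d^p\})$ words.*
2. *Suppose at most $T$ rows arrive in a stream, with integer entries of magnitude at most $M$. Then a one-pass polynomial-time algorithm solves Problem 2 in $O(\min\{d^{p/2}S\log^{p/2+1}(2TdM),\,d^p\})$ words.*
3. *In that setting, if $\varepsilon\le\sqrt{\lambda/d}$, then $O(d^{p/2}S\log^{p/2+1}(2TdM))$ words also support queries to any prefix of the stream.*

The proof is in Appendix D.

## 5 Lower Bounds

**Theorem 5.1.** *There is a constant $c=c(p)>0$ such that the following holds for $d\ge2$, $1\le\lambda\le d$, and $\varepsilon\le c$. Even for symmetric inputs and with free shared randomness, the number of bits required is:*

1. *$\Omega(\min\{S,d^p\})$ for a full stream;*
2. *$\Omega(\min\{d^{p/2}S,d^p\})$ for a subspace sketch with even $p$, even for matrices with at most $d^p$ rows and entries in $\{0,\pm1\}$;*
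3. *$\Omega(S\log(2R))$ for a sliding window with $N\ge\log_2(2R)/\varepsilon$;*
4. *$\Omega(S\log W)$ for a persistent sketch of streams of total weight at most $W$, where $W\ge\varepsilon^{-3}$;*
5. *$\Omega(S_m\log W)$, in expected communication, for distributed streams of total weight at most $W$, where $W\ge\varepsilon^{-3}$ and $m\le c^2/\varepsilon^2$.*

The hard inputs hide random signs in half of the coordinates. The other half, or the arrival time, serves as an address. A derivative of the query polynomial then reveals the signs at a chosen address. The proof is in Appendix E.

Setting $\lambda=1$ and $\lambda=d$ answers the question of [LWW21].

**Corollary 5.2.** *For even $p\ge4$ and $\varepsilon\le c$, the size of an optimal $\ell_p$ subspace sketch is, up to word size,*
$$\Theta\Big(\min\Big\{\frac{d^{p/2}}{\varepsilon^2},\frac{d^{(p+1)/2}}{\varepsilon},d^p\Big\}\Big)\ \text{ for each query},\qquad\Theta\Big(\min\Big\{\frac{d^{p/2+1}}{\varepsilon},d^p\Big\}\Big)\ \text{ for all queries}.$$

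The middle term of the first bound governs the range $d^{-(p-1)/2}\le\varepsilon\le d^{-1/2}$. This range shrinks to a point at $p=2$, so it does not appear for quadratic forms with relative error.

## 6 Conclusion and Future Work

Combining item sampling with entry sampling gives optimal moment sketches for every fixed order and every query budget, in all three tracking models. For matrices, the familiar cost $d/\varepsilon$ is the endpoint $\lambda=d$ of the bound $\sqrt{d\lambda}/\varepsilon$. The same method determines the complexity of even-$p$ subspace sketches.

Our sketches are randomized query structures. They do not output an explicit low-rank tensor, and they do not address the deterministic question posed in [YWL+26]. We also leave open the word-size gap and an efficient sliding window version of Theorem 4.3.

## A Proofs of Lemmas 2.1–2.3

**Proof of Lemma 2.1.** Suppose $\|\Psi_ly\|_1\ge\theta_l\|y\|_2$ for all $y$ and $l=1,2$. For any matrix $Y$, the entrywise $\ell_1$ norm satisfies
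$$\|\Psi_1Y\Psi_2^\top\|_1\ge\theta_2\sum_i\|(\Psi_1Y)_{i,\cdot}\|_2\ge\theta_2\Big(\sum_j\|\Psi_1Y_{\cdot,j}\|_1^2\Big)^{1/2}\ge\theta_1\theta_2\|Y\|_F .$$
The middle step is the triangle inequality for the rows of absolute values.

Take $h=\lceil1/\gamma\rceil\ge2$ and $b=\lceil d^{1/h}\rceil$. Let $\Phi$ consist of the first $d$ columns of $\Phi_0^{\otimes h}$. Then $D=(2b)^h\le4^hd$, and $\|\Phi y\|_1\ge\kappa\sqrt D\|y\|_2$ with $\kappa=\kappa_0^h$. Storing $\Phi_0$ takes $2b^2=O(d)$ words. Applying it one mode at a time takes $O(Db)=O(d^{1+\gamma})$ time.

Starting from $y_0=x$, define
$$\sigma_i=D^{-1/2}\operatorname{sign}(\Phi y_i),\qquad c_i=\kappa\|y_i\|_2,\qquad y_{i+1}=y_i-c_i\Phi^\top\sigma_i,$$
with $\operatorname{sign}(0)=1$. We have $\langle y_i,\Phi^\top\sigma_i\rangle\ge\kappa\|y_i\|_2$ and $\|\Phi^\top\sigma_i\|_2\le1$. Hence $\|y_{i+1}\|_2^2\le(1-\kappa^2)\|y_i\|_2^2$. Take $\alpha=\sqrt{1-\kappa^2}$ and stop after $O(\log(1/\eta))$ steps. ∎

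**Proof of Lemma 2.2.** Expanding the product gives
$$Z(x)=\sum_{\mathbf i\in\mathbb N^p}c_{\mathbf i}(x)\Sigma_{\mathbf i}(x),\qquad0\le c_{\mathbf i}(x)\le\alpha^{i_1+\dots+i_p},$$
where $\Sigma_{\mathbf i}(x)$ is a tensor product of normalized sign vectors. Thus $\|Z(x)\|_F\le(1-\alpha)^{-p}$, which proves the first claim.

For fixed $\mathbf i$, the tensor $\Sigma_{\mathbf i}(x)$ takes at most $Q=\min\{|\mathcal Q|,2^{pD}\}=2^{O(\lambda)}$ values as $x$ ranges over $\mathcal Q$. By symmetrization, the expectation in the lemma is at most $2\mathbb E\|\sum_i\xi_iy_ie_{\omega_i}\|_{\mathcal Q}$, with independent uniform signs $\xi_i$.

Condition on the pairs $(y_i,\omega_i)$. The inner product of this sum with any one $\Sigma$ is a Rademacher sum with coefficient norm $D^{-p/2}\|y\|_2$. The expected maximum absolute value of $Q$ such sums is at most $\sqrt{2\ln(2Q)}\,D^{-p/2}\|y\|_2$. Sum over $\mathbf i$ with weights $\alpha^{i_1+\dots+i_p}$, and apply Jensen's inequality. ∎

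**Proof of Lemma 2.3.** Rounding is unbiased and moves each coordinate by at most one grid step, which gives the first two claims. The resulting integers have absolute values summing to at most $q\sqrt n\|y\|_1/\|y\|_2+n\le(q+1)n$. Encode each integer $v$ with $O(1+\log(1+|v|))$ bits, and store the grid step in one word. ∎

## B Proofs of Proposition 3.3 and Theorem 3.2

### B.1 Error Analysis

We treat several sites at once, for later use.

**Lemma B.1.** *Consider $m$ instances that never abort. Suppose they share $U,K,s$ and the indices $\omega_{j,i}$, but have separate items and otherwise independent randomness. For every interval $I$ and admissible $\mathcal Q$, the sum of their answers has expected maximum error over $\mathcal Q$ at most*
$$CU\big(\eta+\sqrt{mL/(sK)}\big)\quad\text{if }s>0,\qquad CU\big(\eta+K^{-1/2}\big)\quad\text{if }s=0\text{ and }m=1.$$

**Proof.** Regard the $m$ weight axes as disjoint. For a union of intervals $\Gamma$ on these axes, define
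$$Y(\Gamma)=\sum_t|\Gamma\cap J_t|\,\Delta_t .$$

*Size of the residual.* Suppose $s>0$. The tensors $\Delta_t$ are independent and centered. With $q=\lceil\rho_t\rceil$, Lemma 2.3 gives
$$\mathbb E\|\Delta_t\|_F^2\le\pi_t^{-1}(1+q^{-2})^p-1\le2^p/\rho_t .$$
For $\rho_t<1$, the last step uses $\pi_t=\rho_t$. For $\rho_t\ge1$, it uses $(1+q^{-2})^p-1\le2^pq^{-2}$. Since $|\Gamma\cap J_t|\le w_t$,
$$\mathbb E\|Y(\Gamma)\|_F^2\le\sum_t|\Gamma\cap J_t|^2\frac{2^pU}{sw_t}\le\frac{2^pU|\Gamma|}{s}.\tag{4}$$
If $s=0$, then $\Delta_t=X_t$, and so
$$\|Y(\Gamma)\|_F\le|\Gamma|.\tag{5}$$

*Decomposition of the error.* On each axis, the items of $I$ occupy an interval. The query selects its maximal dyadic blocks, and this selection is deterministic. There are at most two such blocks per level, and they leave length at most $2U/K$ uncovered.

Let $\Gamma_j$ be the union of all selected level-$j$ blocks, and let $\Gamma_*$ be the uncovered part. Then
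$$|\Gamma_j|\le2m2^jU/K,\qquad|\Gamma_*|\le2mU/K,$$
$$\sum_{t\in I}w_tX_t=\sum_{t\in I}w_t\hat X_t+\sum_jY(\Gamma_j)+Y(\Gamma_*).$$
Before rounding, the counters of a level-$j$ block $B$ equal $y_{B,i}=Y(B)[\omega_{j,i}]$. The tensor evaluated by Algorithm 2 therefore differs from $\sum_{t\in I}w_tX_t$ by $\mathcal E_1+\mathcal E_2-Y(\Gamma_*)$, where
$$\mathcal E_1=\sum_j\Big(\frac{D^p}{n_j}\sum_iY(\Gamma_j)[\omega_{j,i}]\,e_{\omega_{j,i}}-Y(\Gamma_j)\Big),$$
$$\mathcal E_2=\sum_j\frac{D^p}{n_j}\sum_{B\in\mathcal B_j}\sum_i(\hat y_{B,i}-y_{B,i})\,e_{\omega_{j,i}}.$$

*Sampling error.* Condition on the $\Delta_t$, which are independent of the indices. Lemma 2.2 applies to $\mathcal E_1$, with second moments summing to $D^p\sum_j\|Y(\Gamma_j)\|_F^2/n_j$. Using $\lambda/n_j=2^{-j}$ and Jensen's inequality,
$$\mathbb E\|\mathcal E_1\|_{\mathcal Q}\le C\Big(\sum_j2^{-j}\,\mathbb E\|Y(\Gamma_j)\|_F^2\Big)^{1/2}.\tag{6}$$

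*Rounding error.* Condition also on the indices. The rounding errors are independent and centered, and those of block $B$ have total second moment at most $\|y_B\|_2^2$. Averaged over the indices, $\|y_B\|_2^2$ equals $n_j\|Y(B)\|_F^2/D^p$. Lemma 2.2 and Jensen's inequality give
$$\mathbb E\|\mathcal E_2\|_{\mathcal Q}\le C\Big(\sum_j2^{-j}\sum_{B\in\mathcal B_j}\mathbb E\|Y(B)\|_F^2\Big)^{1/2}.\tag{7}$$

*Conclusion.* If $s>0$, then by (4) each level contributes at most $2^{p+1}mU^2/(sK)$ to each of the sums in (6) and (7). The same quantity bounds $\mathbb E\|Y(\Gamma_*)\|_F^2$.

If $s=0$ and $m=1$, then by (5) level $j$ contributes at most $4\cdot2^jU^2/K^2$. These terms sum to at most $8U^2/K$, and $\|Y(\Gamma_*)\|_F\le2U/K$.

In both cases, use $\|Y(\Gamma_*)\|_{\mathcal Q}\le C\|Y(\Gamma_*)\|_F$ and add the error in (1). That error is at most $2^p\eta U$, because here and in every application the $m$ instances together receive weight at most $U$. ∎

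Our parameter choices make the bound of Lemma B.1 equal to $O(\eta U)$.

It remains to account for aborts, which occur only when $s>0$. The number of sampled items with $\rho_t<1$ is a sum of independent indicators with mean at most $s$. By the Chernoff bound, it exceeds $6s$ with probability at most $2^{-6s}$. Under (3) we have $s\ge L\ge\log_2(1/\eta)$, so this probability is at most $\eta$. An aborted instance has error at most $U$. This proves the error bound of Proposition 3.3.

### B.2 Space and Time Complexity

Both parameter choices give $K\le2\eta^{-2}$ and $sd\le LK\lambda$. Hence $L=O(\log(1/\eta))=O(d)$ and $s=O(K\lambda)$. For $m=1$, we also have $K\lambda=\Theta(S_\eta)$. The stored data consist of three parts.

- The indices and counters take $O(\sum_jn_j)=O(K\lambda)$ words.
- There are at most $K/2^j$ recorded blocks at level $j$. By Lemma 2.3, all block records take $O(K)$ words and $O(LK\lambda)$ bits.
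- A sampled item takes $O(1)$ words and $O(\lceil\rho_t\rceil d)$ bits. The items with $\rho_t\ge1$ satisfy $\sum\lceil\rho_t\rceil\le2s$, and at most $6s$ other items are recorded. The total is $O(s)$ words and $O(LK\lambda)$ bits.

A word holds $\Omega(L)$ bits, so the space is $O(K\lambda)$ words.

The interval $J_t$ meets at most $2+w_tK/(2^jU)$ level-$j$ blocks, and each costs $O(2^j\lambda)$ time. Summing over $j$ gives $O(K\lambda(1+Lw_t/U))$. Rounding an item takes $O(d)$ time, and $d\le K\lambda$ whenever $s>0$. A query spends $O(sd)$ time on items and $O(K\lambda)$ time on blocks. This completes the proof of Proposition 3.3. ∎

### B.3 Proof of Theorem 3.2

Let $I$ be the window. We claim that copy $i$ retains all of $I$ whenever $W_I\le U_i$.

Suppose not, and consider the latest item of $I$ that is not retained. If it was skipped, its weight exceeds $U_i$. Otherwise it was discarded when the current instance was opened. In that case $I$ contains the entire previous instance and the item that did not fit in it, and these have total weight greater than $U_i$. Both cases contradict $W_I\le U_i$.

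Since $N\le W_I\le NR$, the chosen copy has $U_i\le2W_I$. The choice depends only on the weights. Proposition 3.3 bounds the expected maximum error of its two instances by $O(\eta W_I)$, and Markov's inequality gives the required probability.

There are $O(\log(2R))$ instances, and initializing one takes $O(S)$ time. Each item is lifted only once. Finally, $\sum_{i:U_i\ge w_t}w_t/U_i\le2$. The space and time bounds now follow from Proposition 3.3. ∎

## C Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** If item $t$ does not fit in an instance of capacity $U$, then $W_t>U$. So each capacity is more than twice the preceding one, and there are $O(\log(2W))$ instances. The instances opened by time $t$ have capacities at most $2W_t$, which sum to at most $4W_t$. Apply Proposition 3.3 to each of them, add the expected errors, and use Markov's inequality. ∎

**Proof of Theorem 4.2.** We divide the stream into phases. Each phase has a threshold $V$, which is initially zero.

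*Phases.* Before processing an item, a site computes its weight in the current phase, including that item. It reports this weight if it has grown by at least $V/m$ since the last report. If the latest reports sum to more than $V$, the coordinator polls all sites and opens a new phase with $V=2W_t$. The item then belongs to the new phase.

A phase uses $O(m)$ control words and contains total weight at most $U=2V$. Thresholds more than double, so there are $O(\log(2W))$ phases. The values of $U$ up to time $t$ sum to at most $8W_t$, and the phase boundaries are deterministic. It therefore suffices to obtain expected error $O(\eta U)$ and expected communication $O(S_m)$ in each phase.

*Case $\eta\le\sqrt{\lambda/(md)}$.* Every site runs an instance of capacity $U$, with parameters (3) and shared indices, and forwards its records. Lemma B.1 gives the error bound. The total weight over all sites is at most $U$. So the record counts of Appendix B.2 hold for all sites together, in expectation for the sampled items. The expected communication is $O(K\lambda)=O(S_m)$.

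*Case $\eta>\sqrt{\lambda/(md)}$.* Let $n=\lceil\lambda/\eta^2\rceil=O(S_m)$. For each item, its site performs $n$ independent trials with success probability $w_t/U$. On a success, it draws a uniform index $\omega$ and sends $(\omega,X_t[\omega])$. The coordinator adds $(UD^p/n)X_t[\omega]e_\omega$ to its estimate.

This estimate is unbiased, and at most $n$ messages are sent in expectation. The second moments in Lemma 2.2 sum to at most $D^pU^2/n$. Together with (1), this gives expected error $O(\eta U)$. ∎

## D Proof of Theorem 4.3

Two of the three regimes are standard. The tensor $\sum_ta_t^{\otimes p}$ can be stored exactly in $d^p$ words.

If $\varepsilon>\sqrt{\lambda/d}$, then $\lambda<d$ and $S=\lambda/\varepsilon^2$. In this case maintain $Y=\sum_tg_t(a_t^{\otimes p/2})^\top$, where the $g_t\in\{\pm n^{-1/2}\}^n$ are independent and uniform, and $n=O(\lambda/\varepsilon^2)$. By the Johnson–Lindenstrauss lemma, $\|Yx^{\otimes p/2}\|_2^2=(1\pm\varepsilon)\|Ax\|_p^p$ for any $2^\lambda$ queries, with probability at least $0.99$.

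From now on, assume $\varepsilon\le\sqrt{\lambda/d}$.

### D.1 Reduction to Additive Error

A *$J$-embedding* of $A$ consists of a matrix $B\in\mathbb R^{J\times d}$ and vectors $\tilde a_t\in\mathbb R^J$ such that, with $w_t=\|\tilde a_t\|_2^p$,
$$a_t=B^\top\tilde a_t,\qquad\sum_tw_t\le J,\qquad B^\top B\preceq\sum_tw_t^{1-2/p}a_ta_t^\top .\tag{8}$$
Zero rows are ignored. The first condition gives $\|Ax\|_p^p=\sum_t\langle\tilde a_t,Bx\rangle^p$. The other two and Hölder's inequality give
$$\|Bx\|_2^p\le J^{p/2-1}\|Ax\|_p^p.\tag{9}$$

Feed the $\tilde a_t$ to a single instance in dimension $J\ge d$. Use capacity $U=J$, and let $\eta$ be a small constant multiple of $\varepsilon J^{-p/2}$. Use query budget $\lambda'=\lambda$ if $\lambda<d$, and $\lambda'=J$ if $\lambda=d$.

To answer $x$, query $Bx/\|Bx\|_2$ and multiply the result by $\|Bx\|_2^p$. If $Bx=0$, answer zero. By Proposition 3.3, Markov's inequality, and (9), with the required probability all errors are at most
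$$C\eta J\|Bx\|_2^p\le\varepsilon\|Ax\|_p^p .$$
Since $\lambda'\le\lambda J/d$ and $p\ge4$, the space, including $B$, is
$$O\big(\sqrt{J\lambda'}/\eta+Jd\big)=O\big((J/d)^{p/2+1}d^{p/2}S\big).\tag{10}$$

Lewis's theorem [Lew78] states that the nonzero rows of a matrix of rank $d'$ can be written as $a_t=w_t^{1/p}B^\top u_t$, with $w_t>0$, unit vectors $u_t\in\mathbb R^{d'}$, and $\sum_tw_tu_tu_t^\top=I$. Taking traces gives $\sum_tw_t=d'$. Thus $\tilde a_t=w_t^{1/p}u_t$, padded with zeros, is a $d$-embedding. This proves part 1.

### D.2 An Online Embedding

The construction combines online Lewis weights [WY23] with the threshold rule of [YWL+24]. The pseudodeterminant argument follows [WY22].

Maintain an append-only matrix $B$, its Gram matrix $G=B^\top B$, and a matrix $E$ with $0\preceq E\preceq G$. Initially $B$ has no rows and $E=0$. Process a nonzero row $a$ as follows.

1. If $a\notin\operatorname{range}(G)$ or $a^\top G^+a\ge1$, append $a$ to $B$. Let $\tilde a$ be the new coordinate vector, so that $w=1$.
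2. Otherwise set $\tilde a=BG^+a$ and $w=\|\tilde a\|_2^p=(a^\top G^+a)^{p/2}<1$. Add $w^{1-2/p}aa^\top$ to $E$. Let $\mu$ and $e$ be the top eigenvalue and a corresponding unit eigenvector of $(G^+)^{1/2}E(G^+)^{1/2}$. If $\mu>1$, append $v=\sqrt\mu\,G^{1/2}e$ to $B$ and subtract $vv^\top$ from $E$.

By interlacing, at most one eigenvalue exceeds one in step 2. Removing it restores $0\preceq E\preceq G$. The range of $G$ is always the span of the rows seen so far, and
$$H:=G+E=\sum_tw_t^{1-2/p}a_ta_t^\top,\qquad G\preceq H\preceq2G,\qquad H\preceq A^\top A .$$
Pad each $\tilde a_t$ with zeros. Appending rows to $B$ then preserves $a_t=B^\top\tilde a_t$. It remains to bound the number of rows of $B$ and the total weight.

Write $\operatorname{pdet}$ for the product of the nonzero eigenvalues. Both $\operatorname{pdet}G$ and $\operatorname{pdet}H$ are at most $(TdM^2)^d$.

A row that increases the rank multiplies each pseudodeterminant by its squared distance from the previous span. There are at most $d$ such rows. The product of these factors is the Gram determinant of linearly independent integer vectors, so it is at least one.

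Every other row $v$ appended to $B$ multiplies $\operatorname{pdet}G$ by $1+v^\top G^+v\ge2$. Hence $B$ has at most $d+d\log_2(TdM^2)$ rows.

Every input row that does not increase the rank multiplies $\operatorname{pdet}H$ by
$$1+w^{1-2/p}a^\top H^+a\ge1+w/2\ge2^{w/2}.$$
Hence $\sum_tw_t\le d+2d\log_2(TdM^2)$.

With $J=d+\lceil2d\log_2(TdM^2)\rceil$, condition (8) therefore holds for every prefix, using the rows of $B$ present at the end of that prefix. The embedding is deterministic and takes polynomial time. Equation (10) proves part 2. For part 3, store a timestamp with each row of $B$, and query the instance on the interval $(0,t]$. ∎

## E Proof of Theorem 5.1

In this appendix, constants denoted by $C$ do not depend on $c$. We choose $c$ sufficiently small at the end.

### E.1 Common Setup

Let $n$ be the largest power of two at most $d/2$. Let $b$ be the largest power of two at most $\min\{\lambda,n\}$. Let $k$ be the largest power of two at most $\min\{n,c^2b/\varepsilon^2\}$, and put $r=\lfloor c\sqrt{b/k}/\varepsilon\rfloor$. Then
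$$b\le k\le n,\qquad1\le r\le1/\varepsilon,\qquad\varepsilon r\le c\sqrt{b/k},\qquad rk=\Omega(S).\tag{11}$$

For $\zeta\in\{\pm1\}^n$, define an isometry $P_\zeta:\mathbb R^k\to\mathbb R^n$. It repeats each coordinate $n/k$ times, multiplies coordinatewise by $\zeta$, and scales by $\sqrt{k/n}$. A hidden string $\beta\in\{\pm1\}^k$ is encoded as the unit vector $v=P_\zeta\beta/\sqrt k$.

Partition $[k]$ into groups of size $b$. For a group $G$ and $\sigma\in\{\pm1\}^G$, extended by zeros, put $y_\sigma=P_\zeta\sigma/\sqrt b$. With $\operatorname{dist}$ denoting Hamming distance,
$$\langle v,y_\sigma\rangle=\sqrt{b/k}\,\big(1-2\operatorname{dist}(\beta_G,\sigma)/b\big).\tag{12}$$

**Lemma E.1.** *Let $\Pi$ be a message depending on $q$ independent uniform hidden strings and on public randomness. Suppose that, for each string and group, with probability at least $3/4$ one can estimate all $2^b$ values (12) from $\Pi$ within $\frac18\sqrt{b/k}$. Then $\Pi$ has entropy $\Omega(qk)$ given the public randomness.*

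**Proof.** On success, the $\sigma$ with the largest estimate is within distance $b/8$ of $\beta_G$. The average error probability per hidden bit is therefore at most $1/8+1/4=3/8$. By Fano's inequality and concavity of the binary entropy $H_2$, the message carries at least $(1-H_2(3/8))qk$ bits of information. ∎

We use two further observations. First, if a polynomial of degree at most $p$ is known within error $e$ at $\tau=0,1/p,\dots,1$, interpolation gives its linear coefficient within $Ce$.

Second, each decoder below uses at most $2(p+1)$ query sets, each of size $2^b\le2^\lambda$. By taking medians over a constant number of independent sketches, we may assume that all these sets are answered correctly with probability at least $0.99$. Queries are normalized by homogeneity.

### E.2 Full Streams and Subspace Sketches

For bounded $d$, the claimed bounds are constants, so assume $n\ge c^{-2}$. Take $q\le c^2n^p/k$ rows $a_i=(u_i,v_i)$, padded with zeros. The addresses $u_i\in\{\pm n^{-1/2}\}^n$ and the signs $\zeta_i$ are public, independent, and uniform. The vector $v_i$ encodes $\beta_i$ using $\zeta_i$. After scaling by $\sqrt n$, all entries lie in $\{0,\pm1\}$.

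To decode a group of $\beta_j$, form the vectors $y_\sigma$ using $\zeta_j$, and query $(u_j,\tau y_\sigma)$. The exact answer is
$$f_\sigma(\tau)=\sum_i\big(\langle u_i,u_j\rangle+\tau\langle v_i,y_\sigma\rangle\big)^p .$$
Its derivative satisfies
$$\frac{f_\sigma'(0)}p=\langle v_j,y_\sigma\rangle+\nu_\sigma,\qquad\nu_\sigma=\sum_{i\ne j}\langle u_i,u_j\rangle^{p-1}\langle v_i,y_\sigma\rangle .$$

Condition on all addresses and on $\zeta_j$. The vectors $v_i$ with $i\ne j$ are independent and uniform on $\{\pm n^{-1/2}\}^n$. Hence $\nu_\sigma$ is a Rademacher sum with squared coefficient norm $n^{-1}\sum_{i\ne j}\langle u_i,u_j\rangle^{2p-2}$. By Khintchine's inequality, this quantity has expectation at most $Cq/n^p$. Therefore
$$\mathbb E\max_\sigma|\nu_\sigma|\le C\sqrt{bq/n^p}\le Cc\sqrt{b/k}.\tag{13}$$

**Part 1.** Take $q=\min\{r,\lfloor c^2n^p/k\rfloor\}$. Rows and queries have norm at most $\sqrt2$, so each answer has error at most $2^p\varepsilon q\le Cc\sqrt{b/k}$. Interpolation, (13), and Markov's inequality verify the hypothesis of Lemma E.1 when $c$ is small. The resulting bound is $\Omega(qk)=\Omega(\min\{S,d^p\})$.

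**Part 2.** Take $q=\min\{rn^{p/2},\lfloor c^2n^p/k\rfloor\}$. The error of an answer is now $\varepsilon f_\sigma(\tau)$, so we need a uniform bound on $f_\sigma(\tau)$. Let $V$ have rows $v_i$, $i\ne j$. For $0\le\tau\le1$,
$$f_\sigma(\tau)\le2^p\Big(\sum_i\langle u_i,u_j\rangle^p+1+\|Vy_\sigma\|_p^p\Big).$$
The first sum has expectation at most $1+Cqn^{-p/2}\le Cr$.

For a fixed unit $y$, the function $\|Vy\|_p$ is convex and $n^{-1/2}$-Lipschitz in the signs of $V$. Its mean is at most $Cq^{1/p}n^{-1/2}\le Cr^{1/p}$. A convex $\theta$-Lipschitz function of independent signs exceeds its mean by $t$ with probability at most $e^{-t^2/(8\theta^2)}$ [BLM13, Theorem 6.10]. A union bound over $\sigma$ shows that, with probability at least $0.99$,
$$\max_\sigma\|Vy_\sigma\|_p\le Cr^{1/p}+C\sqrt{b/n}\le Cr^{1/p}.$$

Thus, with probability at least $0.98$, all the values $f_\sigma(\tau)$ are at most $Cr$. Correct answers then have error at most $C\varepsilon r\le Cc\sqrt{b/k}$. As in part 1, Lemma E.1 gives $\Omega(qk)=\Omega(\min\{d^{p/2}S,d^p\})$.

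### E.3 Sliding Window and Persistent Streams

Now time serves as the address. Fix a unit vector $e\in\mathbb R^n$, and let $\zeta$ be the all-ones vector. A *run* consists of consecutive copies of the row $w^{1/p}(e,v)/\sqrt2$, which has weight $w$. Each run has its own hidden string. A *filler* is the row $(e,0)$, which has weight one.

Query $(e,\tau y_\sigma)$ and interpolate. This estimates $\sum_{t\in I}w_t\langle v_t,y_\sigma\rangle$ within $C\varepsilon W_I$, and fillers contribute zero to this sum.

**Part 3.** Let $h=1+\lfloor\log_2R\rfloor$, $\ell=\lceil h/2\rceil$, and $N_0=\lfloor N/(\ell r)\rfloor\ge1$. Begin with $N$ fillers. Then, for $g=h-1,h-2,\dots,\lfloor h/2\rfloor$, insert $r$ runs of $N_0$ rows, each row having weight $2^g$. Let $\Pi$ be the resulting memory state. All runs are still in the window.

By appending fillers, the decoder can make the window start at the beginning of any run, or just after its end. For a run of scale $g$, both windows have weight at most
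$$2^{g+1}rN_0+N\le4\cdot2^grN_0,$$
because $N\le2\ell rN_0$ and $\ell\le2^g$. The difference of the two estimates, divided by $2^gN_0$, gives $\langle v,y_\sigma\rangle$ within $C\varepsilon r$. By (11) and Lemma E.1, the state needs $\Omega(\ell rk)=\Omega(S\log(2R))$ bits.

**Part 4.** Let $\ell=\lfloor\log_2(W/r)\rfloor=\Omega(\log W)$. For $g=0,\dots,\ell-1$, insert $r$ runs of $2^g$ unit-weight rows. The prefixes just before and just after a run of scale $g$ have weight at most $2^{g+1}r$. The same subtraction gives $\Omega(\ell rk)=\Omega(S\log W)$.

### E.4 Distributed Streams

The transcript determines the coordinator's answers at all times. If $m$ is bounded by a constant, the argument for part 4 therefore applies to the transcript, with all items at one site. Assume now that $m$ is sufficiently large. We use an anticoncentration argument of the kind introduced in [WZ12].

Choose $k$ and $r$ as in Appendix E.1, with $\varepsilon\sqrt m\le c$ in place of $\varepsilon$. Then
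$$\varepsilon mr\le c\sqrt{mb/k},\qquad mrk=\Omega(S_m),\qquad mr\le\varepsilon^{-2}.$$
Use the stream of part 4 with $\ell=\lfloor\log_2(W/(mr))\rfloor=\Omega(\log W)$. In each run of scale $g$, every site receives $2^g$ copies of a row encoding its own independent string. The arrival schedule is fixed.

Let $Y\in\mathbb Z^k$ be the sum of the $m$ hidden strings of a run. Subtracting prefix estimates gives $\langle Y_G,\sigma\rangle/\sqrt{kb}$ within $C\varepsilon mr$. So, with probability at least $0.99$, all the values $\langle Y_G,\sigma\rangle$ are known within $Ccb\sqrt m$. Any vector $\hat Y_G$ consistent with these estimates satisfies
$$\|\hat Y_G-Y_G\|_1\le2Ccb\sqrt m .$$
Hence, for a uniformly random run and coordinate, the transcript determines that coordinate of $Y$ within $20Cc\sqrt m$ with probability at least $0.89$.

Condition on all coins and on the transcript. The consistent inputs form a product set over the sites, so the $m$ signs contributing to a coordinate remain independent. Write $\mu_1,\dots,\mu_m$ for their conditional means. Their sum has conditional variance $v=\sum_i(1-\mu_i^2)$.

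By the Berry–Esseen theorem, this sum lies in any fixed interval of length $z$ with probability $O((z+1)/\sqrt v)$. If $v\ge m/2$, the conditional success probability is therefore at most $1/2$, for small $c$ and large $m$. It follows that $v<m/2$ with probability at least $1/3$, and so $\mathbb E\sum_i\mu_i^2\ge m/6$.

By Pinsker's inequality, the information that the transcript carries about the $i$th sign is at least $\mathbb E\mu_i^2/2$. All hidden signs are independent, so the entropy of the transcript is at least the sum of these quantities over all sites, runs, and coordinates. This sum is
$$\Omega(m\ell rk)=\Omega(S_m\log W),$$
which also bounds the expected length of the transcript from below. ∎
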